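# STATE ESTIMATION OF UNCERTAIN SYSTEMS BEYOND COMPLETE DETECTABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider robustly forward complete time-varying systems with an equilibrium at the origin, locally Lipschitz dynamics, a continuous noise-free output and a measurable disturbance with values in a compact set. A smooth finite-dimensional global estimator is constructed under a geometric condition on pairs of states. The condition is strictly weaker than the robust complete detectability of Karafyllis and Kravaris: it needs no disturbance-independent output derivatives, and it allows contracting zero dynamics. Without disturbances it yields a global observer. For analytic systems with a subanalytic disturbance set, estimators with arbitrary rate and arbitrarily short transient exist if and only if the convexified system is observable on every time interval. This equivalence fails for a planar $C^\infty$ system, which has no finite-dimensional continuous estimator.

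## 1. Introduction

When the model is known exactly, nonlinear observers exist under weak hypotheses, such as backward distinguishability [1,6], or complete observability together with output-to-state stability [2]. Less is known when the dynamics contain an unmeasured input.

The linear theory rests on Hautus' strong detectability [13], and sliding mode observers are available for bounded inputs [9,20]. For nonlinear systems there are local observability criteria [4,16] and methods based on rank conditions and normal forms [5,17]. In discrete time, Guo, Moreno and Streif [12] characterize the existence of robust estimators that may use the whole output history.

The closest global result for estimators given by differential equations is due to Karafyllis and Kravaris [15]. It concerns the system

$$\dot x=f(t,x,d),\quad y=h(t,x),\qquad x\in\mathbb R^n,\ y\in\mathbb R^k,\ d(t)\in D,\ t\ge0. \tag{1.1}$$

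They assume that repeated differentiation of the output, modulo output injection, produces functions $\mathcal Dy$ that do not depend on $d$. If the state is a continuous function of $(t,y,\mathcal Dy)$, they obtain estimators with any rate of convergence. If this holds asymptotically, they obtain an estimator [15, Theorem 3.1]. For one chain of derivatives, and under an additional Lipschitz hypothesis, they obtain an observer, that is, an estimator which is exact when suitably initialized [15, Theorem 3.3].

We replace output derivatives by a decreasing sequence $K_0\supset K_1\supset\cdots$ of sets of pairs of states. Under the standing assumptions of Section 2 we prove the following.

* An estimator exists if some function $\psi$ is non-expanding along some $K_r$, and if pairs in $K_r$ with bounded $\psi$-distance are asymptotically close (Theorem 3.1). This covers both cases of [15, Theorem 3.1], and strictly more (Example 3.2).
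* Without disturbances the same condition gives a global observer. The two additional hypotheses of [15, Theorem 3.3] are not needed (Theorem 3.3).
* For analytic and other tame systems, observability of the convexified system on every interval is necessary and sufficient for estimation with arbitrary rate and transient time. Order $4^{n+1}k$ suffices (Theorem 3.4).
* In that statement, "every interval" cannot be replaced by intervals of a fixed length (Example 3.5), and "analytic" cannot be replaced by $C^\infty$ (Theorem 3.6).

Several tools are borrowed. The sets $K_r$ come from a variant, using Bouligand's paratingent cone, of the zero dynamics and viability kernel algorithms [14,10]. The use of two alternating registers to simulate a recursion goes back at least to Branicky [7]. Theorem 3.3 adapts the adjustable saturation of [15]. Lemma 2.11 follows the scheme of Gromov's iterated Borsuk–Ulam theorem [11,18].

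Section 2 contains the definitions and lemmas, and Section 3 the main results. The lemmas are proved in the Appendix.

**Notation**

* $K^+$ is the class of positive continuous functions on $\mathbb R^+=[0,\infty)$. The classes $K_\infty$ and $KL$ are the usual ones.
* Norms are Euclidean, and $\operatorname{co}$ denotes the convex hull.
* For a compact interval $I$, its length is $|I|$ and its halves are $I_L,I_R$. The symmetric tent function of height 1 supported on $I$ is $\Lambda_I$.

## 2. Definitions and Preliminary Technical Results

We keep the standing assumptions of [15]. The set $D$ is compact and $d(\cdot)$ is measurable. The maps $f,h$ are continuous and vanish at $x=0$, and $f$ is locally Lipschitz in $x$, uniformly in $d$ and locally uniformly in $t$. The system is *robustly forward complete* (RFC): solutions with bounded initial times and states are bounded on bounded time intervals, uniformly in $d$. The quantity to be estimated is a continuous vector function $\theta(t,x)$ with $\theta(t,0)=0$.

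**Definition 2.1** A *filter* of order $m$ is a system

$$\dot z=g(t,z,y),\quad \bar\theta=\Psi(t,y,z),\qquad z\in\mathbb R^m, \tag{2.1}$$

such that $g,\Psi$ are continuous and vanish at $(z,y)=0$, the map $g(t,z,h(t,x))$ is locally Lipschitz in $z$ (locally uniformly in $(t,x)$), and the cascade (1.1), (2.1) is RFC. Write $w_0=(x(t_0),z(t_0))$ and let $\phi\in K^+$.

The filter is a **$\phi$-estimator** for $\theta$ if there are $\sigma\in KL$ and $\beta\in K^+$ such that all solutions satisfy

$$\phi(t)|\bar\theta(t)-\theta(t,x(t))|\le\sigma(\beta(t_0)|w_0|,t-t_0),\qquad t\ge t_0. \tag{2.2}$$

For $\phi\equiv1$ it is called an *estimator*. A $\phi$-estimator is **fast** if the left side of (2.2) is at most 1 whenever $t-t_0\ge1/\phi(t)$ and $|w_0|\le\phi(t)$.

For $\theta=x$, a filter is an *exact model* if for every $(t_0,x_0)$ some $z(t_0)$ gives $\bar\theta(t)=x(t)$ for all $t\ge t_0$ and all $d$. A **global $\phi$-observer** is a $\phi$-estimator that is also an exact model.

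In [15], $g(t,z,h(t,x))$ is also required to be locally Lipschitz in $x$. This is not needed for uniqueness of solutions. The estimators of Theorem 3.1 are smooth, so they meet that requirement whenever $h$ is locally Lipschitz in $x$. Our negative results hold under either convention.

A *relaxed solution* is a solution of $\dot x\in\operatorname{co}f(t,x,D)$. We use two standard facts [3], together with RFC. First, on a compact interval every relaxed solution is a uniform limit of solutions of (1.1) with the same initial state. Second, relaxed solutions extend to all later times, and those with initial data in a compact set form a compact family under locally uniform convergence. Here solutions are extended as constants before their initial times.

Let $X=\mathbb R^+\times\mathbb R^n\times\mathbb R^n$. For $p=(t,x,\tilde x)\in X$ put

$$F(p)=\{1\}\times\operatorname{co}f(t,x,D)\times\operatorname{co}f(t,\tilde x,D).$$

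An *arc* is a curve $\gamma(t)=(t,x(t),\tilde x(t))$ formed by two relaxed solutions on a nondegenerate interval. Since $F$ is continuous with compact convex values, we have:

**(C)** If $\gamma_i$ are arcs, $\gamma_i(t_i)\to p$ and $\tau_i\to0^+$, then the quotients $(\gamma_i(t_i+\tau_i)-\gamma_i(t_i))/\tau_i$ are bounded and their limit points lie in $F(p)$.

**Definition 2.2** Put $K_0=\{p\in X:h(t,x)=h(t,\tilde x)\}$. For $p\in K_r$, let $\mathcal V_r(p)$ be the set of $v\in F(p)$ of the form

$$v=\lim (p_i'-p_i)/\tau_i,\qquad p_i,p_i'\in K_r,\quad p_i,p_i'\to p,\quad \tau_i>0.$$

Set $K_{r+1}=\{p\in K_r:\mathcal V_r(p)\ne\emptyset\}$.

A diagonal argument shows that every $K_r$ is closed. By (C), an arc contained in $K_0$ is contained in every $K_r$. The mean value theorem gives

$$V\in C^1,\ V|_{K_r}=0\quad\Longrightarrow\quad\nabla V(p)\cdot v=0\ \text{ for all }p\in K_r,\ v\in\mathcal V_r(p). \tag{2.3}$$

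For $t\ge l$, let $\mathcal R_l(t)$ be the set of values $x(t)$ of relaxed solutions with $t_0\le l$ and $|x(t_0)|\le l$.

**Definition 2.3** The function $\theta$ is **observable at depth $r$** if $\theta(t,x)=\theta(t,\tilde x)$ on $K_r$.

It is **$\phi$-detectable at depth $r$** if there is $\psi\in C^1(\mathbb R^+\times\mathbb R^n;\mathbb R^q)$, with $q\ge0$ and $\psi(t,0)=0$, such that $W(p)=|\psi(t,x)-\psi(t,\tilde x)|^2$ satisfies:

**(H1)** $\nabla W(p)\cdot v\le0$ for all $p\in K_r$ and $v\in\mathcal V_r(p)$.

**(H2)** For every integer $l\ge1$,

$$\lim_{t\to\infty}\phi(t)\sup\{|\theta(t,x)-\theta(t,\tilde x)|:\ p=(t,x,\tilde x)\in K_r,\ x,\tilde x\in\mathcal R_l(t),\ W(p)\le l^2\}=0.$$

**Remark 2.4** Suppose that $P>0$, $c>0$ and

$$(x-\tilde x)^TP(v-\tilde v)\le-c\,(x-\tilde x)^TP(x-\tilde x)\quad\text{for all }p\in K_r,\ (1,v,\tilde v)\in\mathcal V_r(p).$$

Then $\psi=e^{ct}P^{1/2}x$ shows that the state is $\phi$-detectable for every $\phi=o(e^{ct})$. This is a nonlinear counterpart of strong detectability: contraction is required only for velocities that the output cannot rule out.

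**Definition 2.5** The function $\theta$ is **instantaneously observable** if any two relaxed solutions with the same output on a nondegenerate interval have the same values of $\theta$ on it.

System (1.1) is **tame** if $D$ and the restrictions of $f,h$ to bounded boxes in $(t,x)$ are definable in one o-minimal expansion of the real field [8].

Tame systems include those with semialgebraic data, and those with $D$ subanalytic and $f,h$ analytic near their domains. No such condition is placed on $\theta$.

We recall the hypotheses of [15]. There are $C^1$ functions $y_{i,j}(t,x)$, $0\le i\le m_j$, where $y_{0,j}$ is a function of $(t,h(t,x))$, such that for all $d$

$$\partial_ty_{i,j}+\partial_xy_{i,j}\,f=a_j(t,h)\,y_{i+1,j}-\varphi_{i+1,j}(t,h),\qquad i<m_j, \tag{2.4}$$

with $a_j>0$. Let $\mathcal Dy=(y_{i,j})_{i\ge1}$. Then $\theta$ is *robustly completely observable* if $\theta=\Phi(t,h,\mathcal Dy)$ for a continuous $\Phi$. It is *robustly completely detectable* if $|\theta-\Phi(t,h,\mathcal Dy)|\le\sigma(\beta(t_0)|x_0|,t-t_0)$ along all solutions, for some $\sigma\in KL$ and $\beta\in K^+$.

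**Lemma 2.6** *Let $r=\max_jm_j$. A robustly completely observable function is observable at depth $r$. A robustly completely detectable function is $1$-detectable at depth $r$, with $q=0$.*

**Lemma 2.7** *For a tame system, $K_{2n+1}$ is the closure of the union of the arcs contained in $K_0$.*

In the next lemma the number of samples depends neither on the compact set nor on the time available.

**Lemma 2.8** *Let $C\subset X\setminus K_r$ be compact and let $\delta>0$. There are $\eta_1,\dots,\eta_{2^r}\in[0,\delta]$ such that every arc on $[t,t+\delta]$ with $\gamma(t)\in C$ satisfies $\gamma(t+\eta_\nu)\notin K_0$ for some $\nu$.*

**Lemma 2.9** *Let $Z$ be a Euclidean space or closed half-space. Let $\Gamma\subset Z\times\mathbb R^a$ have compact part over each compact subset of $Z$. Let $c(z,w,\xi)$ be continuous, and convex in $\xi\in\mathbb R^b$. Suppose that for each $z$ some $\xi$ satisfies $c(z,w,\xi)<0$ for all $w$ with $(z,w)\in\Gamma$, and that $\xi=0$ does so for all $z$ in a closed set $Z_0$. Then there is a smooth map $G$, vanishing on $Z_0$, with $c(z,w,G(z))<0$ on $\Gamma$.*

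**Lemma 2.10** *Let $c>0$, and let a family of pairs $(a_\alpha,b_\alpha)\in\mathbb R^q\times\mathbb R^q$ satisfy $|b_\alpha-b_{\alpha'}|^2\le|a_\alpha-a_{\alpha'}|^2+c$. Then for every $\zeta$ there is $\xi$ with $|\xi-b_\alpha|^2\le|\zeta-a_\alpha|^2+c/2$ for all $\alpha$.*

The last lemma is used only in Theorem 3.6. For $a\in\mathbb R^M$, divide $I$ into $M$ equal intervals $I_1,\dots,I_M$ and put

$$\chi_{I,a}=\sum_{\nu=1}^Ma_\nu|I_\nu|^2\Lambda_{I_\nu}.$$

The intervals obtained by $j$ successive bisections of a given interval are said to have *generation* $j$.

**Lemma 2.11** *Consider $\dot z=g(t,z,u)$, with $z\in\mathbb R^m$ and $u\in\mathbb R$, on a compact interval. Let $g$ be continuous, bounded and Lipschitz in $z$. Fix the initial state, $M\ge2m+1$ and $J\ge1$. Then there are unit vectors $a_I=a_I(\lambda_0,\dots,\lambda_{j-1})\in\mathbb R^M$, for the subintervals $I$ of generation $j<J$, such that the final state produced by*

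$$u=\sum_{j<J}\ \sum_{I\text{ of generation }j}\big(\chi_{I_L,a_I}+\lambda_j\chi_{I_R,a_I}\big)$$

*is the same for all $\lambda\in\{-1,1\}^J$.*

## 3. Main Results and Examples

**Theorem 3.1**

*(a) If $\theta$ is $\phi$-detectable at depth $r$, then it has a $\phi$-estimator of order $2^{r+1}k+2q$.*

*(b) If $\theta$ is observable at depth $r$, then for every $\phi\in K^+$ it has a fast $\phi$-estimator of order $2^{r+1}k$.*

*In both cases $g$ and $\Psi$ are $C^\infty$. Moreover, there are $\alpha\in K_\infty$ and $\beta,\vartheta\in K^+$, with $\vartheta$ decreasing to zero, such that*

$$\phi(t)|\bar\theta(t)-\theta(t,x(t))|\le\alpha(\beta(t_0)|w_0|)\,\vartheta(t),\qquad t\ge t_0. \tag{3.1}$$

**Proof** The filter stores $N=2^r$ recent output samples and an estimate of $\psi$. Equal samples will force a pair of solutions close to $K_r$, and equal estimates will bound $W$.

*Step 1: the pairs to be separated.* In case (a), choose strictly increasing times $T_l\ge l$ such that the expression in (H2) is less than $1/l$ for $t\ge T_l$. Put

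$$E=\bigcup_{l\ge1}\{p:\ t\ge T_l,\ x,\tilde x\in\mathcal R_l(t),\ W(p)\le l^2\}.$$

This is a locally finite union of closed sets. Choose $\varepsilon\in K^+$ decreasing to zero, with $\varepsilon\ge1/l$ on $[T_l,T_{l+1}]$, and put $\rho(t)=1+t$.

In case (b), take $q=0$, $E=X$, $\varepsilon(t)=e^{-t}$, and an unbounded nondecreasing $\rho\in K^+$ with $\rho\ge\max\{1,\phi\}$.

In both cases the set

$$B=\{p\in E:\ \phi(t)|\theta(t,x)-\theta(t,\tilde x)|\ge\varepsilon(t)\}$$

is closed and disjoint from $K_r$.

*Step 2: the time grid.* For each integer $i\ge1$, let $R_i$ bound, up to time $i$, all relaxed solutions with $|x(t_0)|\le\rho(i)$. Put $C_i=\{p:t\le i,\ |x|,|\tilde x|\le R_i\}$. Choose a nonincreasing sequence $\delta_i\in(0,1/\rho(i)]$ such that every arc $\gamma:[s,t]\to C_i$ with $t-s\le\delta_i$ has these properties:

1. If $\gamma(t)\in B$, then $\operatorname{dist}(\gamma(s),K_r)>\delta_i$.
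2. $|\psi(t,x(t))-\psi(s,x(s))|\le1$.
3. If $\gamma(s)$ and $\gamma(t)$ are within $(t-s)^2$ of $K_r$, then $W(\gamma(t))<W(\gamma(s))+e^{-i}(t-s)$.

Properties 1 and 2 hold for small $\delta_i$, because arcs in $C_i$ have bounded speed and $B\cap C_i$ is compact.

Suppose that property 3 failed for arcs of arbitrarily short duration. By (C), a subsequence would shrink to a point $p\in K_r$, with difference quotients tending to some $v\in F(p)$. Moving the endpoints into $K_r$ changes these quotients by at most $2(t-s)$, so $v\in\mathcal V_r(p)$. But $\nabla W(p)\cdot v\ge e^{-i}$, contrary to (H1).

Define

$$s_0=0,\qquad i_j=\lfloor s_j\rfloor+2,\qquad\tau_j=\delta_{i_j}/2,\qquad s_{j+1}=s_j+\tau_j,\qquad c_j=e^{-i_j}\tau_j.$$

Then $\tau_j$ is nonincreasing, $s_j\to\infty$, and

$$s_{j+2}-s_j\le\delta_{i_j},\qquad s_{j+2}<i_j,\qquad\sum_jc_j\le\int_0^\infty e^{-s}ds=1. \tag{3.2}$$

*Step 3: the dynamics.* The state $z$ consists of two banks $(u^b,\zeta^b)\in(\mathbb R^k)^N\times\mathbb R^q$, $b=0,1$. On the window $[s_j,s_{j+1}]$ let $b=j\bmod2$. Bank $1-b$ is kept constant, and

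$$\dot u^b_\nu=\lambda_{j\nu}(t)(y-u_\nu^b),\qquad\dot\zeta^b=\mu_j(t)\big(G_j(\zeta^{1-b},u^{1-b},u^b)-\zeta^b\big). \tag{3.3}$$

The gains are smooth and nonnegative. The $\lambda_{j\nu}$ have compact support in the open first half of the window, and $\mu_j$ in the open second half. The maps $G_j$ are smooth, with $G_j(0)=0$.

For any such data the cascade is RFC. Indeed, each $u^b_\nu$ stays in the closed convex hull of its initial value and the past outputs, and in each window $\zeta^b$ moves along a segment towards a constant value of $G_j$.

Let $(u[j],\zeta[j])$ be the value of bank $j\bmod2$ at time $s_{j+1}$. It is held throughout $[s_{j+1},s_{j+2}]$. Let $\mathcal S_j$ be the family of solutions of the cascade, with $x$ relaxed, for which $t_0\le s_j$ and $|w_0|\le\rho(i_j)$. These families are compact and increase with $j$. We choose the data in (3.3) one window at a time.

*Choice of $\lambda_{j\nu}$.* Apply Lemma 2.8 to $\{p\in C_{i_j}:\operatorname{dist}(p,K_r)\ge\tau_j^2\}$ with $\delta=\tau_j/4$, and put $t_\nu=s_j+\eta_\nu$. By compactness there is $\kappa>0$ such that $\max_\nu|y(t_\nu)-\tilde y(t_\nu)|>2\kappa$ for every arc with $\gamma(s_j)$ in this set.

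The value $u_\nu[j]$ is a convex combination of the old register value, with weight $\exp(-\int\lambda_{j\nu})$, and an average of $y$ over the support of $\lambda_{j\nu}$. On $\mathcal S_j$ the old values are bounded and the outputs are equicontinuous. A gain with large integral and support close to $t_\nu$ therefore gives $|u_\nu[j]-y(t_\nu)|\le\kappa$. Hence any two members of $\mathcal S_j$ satisfy

$$u[j]=\tilde u[j]\quad\Longrightarrow\quad\operatorname{dist}(\gamma(s_j),K_r)<\tau_j^2. \tag{3.4}$$

*Choice of $G_j$ and $\mu_j$.* Take $G_0=0$ and $\mu_0=0$. Write $\psi[j]=\psi(s_j,x(s_j))$. For $j\ge1$, consider the compact set of tuples

$$\big((\zeta[j-1],u[j-1],u[j]),\ (\psi[j-1],\psi[j])\big)$$

produced by $\mathcal S_{j-1}$. It depends only on data already chosen. If two tuples have the same first component, then (3.4), the inequality $\tau_j\le\tau_{j-1}$ and property 3 give

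$$|\psi[j]-\tilde\psi[j]|^2<|\psi[j-1]-\tilde\psi[j-1]|^2+c_{j-1}.$$

By Lemma 2.10, for each value of the first component there is $\xi$ such that all the corresponding tuples satisfy

$$|\xi-\psi[j]|^2<|\zeta[j-1]-\psi[j-1]|^2+c_{j-1}. \tag{3.5}$$

When the first component is zero, comparison with the zero solution shows that $\xi=0$ works. Lemma 2.9 gives a smooth selection $\xi=G_j(\zeta[j-1],u[j-1],u[j])$ with $G_j(0)=0$.

As $\int\mu_j\to\infty$, the value $\zeta[j]$ tends to this selection uniformly on $\mathcal S_{j-1}$. By compactness we can fix $\mu_j$ so that (3.5) holds on $\mathcal S_{j-1}$ with $\xi=\zeta[j]$.

*Step 4: separation.* Fix $J$. Summing (3.5) and using (3.2), we find $M_J$ such that $|\zeta[j]-\psi[j]|\le M_J$ on $\mathcal S_J$ for all $j\ge J$.

Suppose that two members of $\mathcal S_J$ have $z(t)=\tilde z(t)$ at a time $t\ge s_{J+1}$. Choose $j\ge J$ with $t\in[s_{j+1},s_{j+2}]$. Then $u[j]=\tilde u[j]$ and $\zeta[j]=\tilde\zeta[j]$. Since $\tau_j^2\le\delta_{i_j}$, (3.4) and properties 1 and 2 give

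$$\gamma(t)\notin B,\qquad W(\gamma(t))\le(2M_J+2)^2. \tag{3.6}$$

In case (b) put $t_J^*=s_{J+1}$. In case (a) put $t_J^*=\max\{s_{J+1},T_l\}$, where $l\ge\max\{s_J,\rho(i_J),2M_J+2\}$ is an integer. If $t\ge t^*_J$, then $\gamma(t)\in E\setminus B$, so

$$\phi(t)|\theta(t,x(t))-\theta(t,\tilde x(t))|<\varepsilon(t). \tag{3.7}$$

*Step 5: reconstruction.* Let $\Gamma$ be the union, over $J$, of the sets of points $((t,z(t)),x(t))$ with $(x,z)\in\mathcal S_J$ and $t\ge t_J^*$. Its part over a compact time interval is compact.

Since the families $\mathcal S_J$ are nested, (3.7) holds for any two points of $\Gamma$ above the same $(t,z)$. The value of $\theta$ at one such point therefore approximates its values at all the others to within $\varepsilon(t)/\phi(t)$. A nonempty fibre above $(t,0)$ contains $x=0$. Lemma 2.9 gives a smooth $\Psi(t,z)$, with $\Psi(t,0)=0$, such that

$$\mathcal E(t):=\phi(t)|\Psi(t,z(t))-\theta(t,x(t))|<\varepsilon(t)\quad\text{on }\mathcal S_J\text{ for }t\ge t_J^*. \tag{3.8}$$

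In case (b), suppose that $t-t_0\ge1/\phi(t)$ and $|w_0|\le\phi(t)$. Then $t\ge1/\rho(t)$, which forces $t\ge s_1$. Choose $j$ with $t\in[s_{j+1},s_{j+2}]$. By (3.2), $t_0\le s_{j+2}-1/\rho(i_j)\le s_j$ and $|w_0|\le\rho(i_j)$. So the solution lies in $\mathcal S_j$, and $\mathcal E(t)\le1$. This is the additional property required of a fast estimator.

*Step 6: proof of (3.1).* Put $\vartheta=\sqrt\varepsilon$. Let $A(T,R)$ be the supremum of $\mathcal E(t)/\vartheta(t)$ over all solutions with $t_0\le T$, $|w_0|\le R$ and all $t\ge t_0$.

By (3.8), the ratio is at most $\vartheta(t)$ after a time that depends only on $(T,R)$. On bounded time intervals it is bounded by RFC, and it tends uniformly to zero with $R$ by Gronwall's inequality and continuity. Hence $A$ is finite, nondecreasing in both variables, and $A(T,0^+)=0$.

Choose $\beta\in K^+$ with $\beta\ge1$ and $A(T,(1+T)/\beta(T))\le1/(1+T)$ for all $T$. Put $\alpha_0(s)=\sup\{A(T,R):\beta(T)R\le s\}$. For every $T'\ge s$,

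$$\alpha_0(s)\le\max\{A(T',s),\ 1/(1+T')\}.$$

Thus $\alpha_0$ is finite and nondecreasing, with $\alpha_0(0^+)=0$. Any majorant $\alpha\in K_\infty$ gives (3.1). Since $\vartheta(t)\le\vartheta(t-t_0)$, (2.2) follows. ◁

By Lemma 2.6, Theorem 3.1 applies whenever [15, Theorem 3.1] does. The converse is false.

**Example 3.2** Consider the RFC system

$$\dot x_1=d_1x_3,\quad\dot x_2=d_1x_3^2,\quad\dot x_3=x_4,\quad\dot x_4=d_2x_3,\quad\dot x_5=-x_5-x_5^3+d_1x_1x_3^2,$$

with $y=(x_1,x_2)$ and $D=[1,2]\times[-1,1]$.

By (2.3), velocities in $\mathcal V_0$ satisfy $d_1x_3=\tilde d_1\tilde x_3$ and $d_1x_3^2=\tilde d_1\tilde x_3^2$. Hence $x_3=\tilde x_3$ on $K_1$, and then $x_4=\tilde x_4$ on $K_2$. For $\psi=e^tx_5$ and $v\in\mathcal V_2\subset\mathcal V_0$,

$$\nabla W\cdot v=-2e^{2t}(x_5-\tilde x_5)(x_5^3-\tilde x_5^3)\le0.$$

So the state has an $e^{ct}$-estimator of order 18 for every $c<1$, and $(x_1,\dots,x_4)$ can be estimated at any rate.

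On the other hand, a $C^1$ function $G(t,x_1,x_2)$ whose derivative along the system is independent of $d$ satisfies $x_3\partial_{x_1}G+x_3^2\partial_{x_2}G\equiv0$. It therefore depends only on $t$. By induction, every $y_{i,j}$ in (2.4) is a function of $(t,y)$. The solutions with $d=(1,-1)$ and $x(0)=(0,0,0,\pm1,0)$ have equal outputs, and $x_4=\pm1$, at all multiples of $2\pi$. Thus the system is not robustly completely detectable. ◁

We turn to the observer problem.

**Theorem 3.3** *Suppose that the state is $\phi$-detectable at some depth. Then a global $\phi$-observer exists if and only if an exact model exists. In particular, one exists if $f$ does not depend on $d$.*

**Proof** An observer is an exact model. Conversely, let $\hat x$ be the output of the estimator of Theorem 3.1, and let $x^*$ be the output of an exact model. Let $\Pi_c$ be the projection onto the closed ball of radius $c\ge0$ about the origin. It is jointly continuous in $c$ and its argument. Run both filters, add a scalar state $\varpi$, and put

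$$\dot\varpi=0,\qquad\bar x=\hat x+\Pi_{|\varpi|\vartheta(t)/\phi(t)}(x^*-\hat x).$$

By (3.1),

$$\phi(t)|\bar x-x|\le\big(\alpha(\beta(t_0)|w_0|)+|\varpi|\big)\vartheta(t),$$

so this is a $\phi$-estimator.

Given $(t_0,x_0)$, initialize the model so that $x^*=x$, and take $z(t_0)=0$ and $\varpi=\alpha(\beta(t_0)|x_0|)$. By (3.1) the projection never acts, so $\bar x=x$.

If $f$ does not depend on $d$, a copy of the plant is an exact model. ◁

Observability at depth $r$ implies $\phi$-detectability for every $\phi$, with $q=0$. Every completely observable disturbance-free system therefore has global $\phi$-observers for all $\phi$, with any number of chains and without the Lipschitz observability hypothesis of [15].

For tame systems, the hypothesis of Theorem 3.1(b) is also necessary.

**Theorem 3.4** *For a tame system the following are equivalent.*

*(i) $\theta$ is instantaneously observable.*

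*(ii) $\theta$ is observable at depth $2n+1$.*

*(iii) For every $\phi\in K^+$, $\theta$ has a smooth fast $\phi$-estimator of order $4^{n+1}k$.*

*(iv) For every $\phi\in K^+$, $\theta$ has a fast $\phi$-estimator.*

**Proof** Lemma 2.7 and the continuity of $\theta$ give (i)⇒(ii). Theorem 3.1(b) gives (ii)⇒(iii), and (iii)⇒(iv) is immediate.

Assume (iv). Let two relaxed solutions have the same output $y$ on $[a,b]$, and fix $t\in(a,b]$. Take a fast $\phi$-estimator with $\phi\equiv c$, where $c\ge\max\{1/(t-a),|x(a)|,|\tilde x(a)|\}$. Approximate both relaxed solutions by solutions of (1.1), and start the filter at $z(a)=0$.

The filter states are bounded by RFC. By Gronwall's inequality, both sequences converge to the solution of $\dot z=g(t,z,y(t))$. Hence $|\theta(t,x(t))-\theta(t,\tilde x(t))|\le2/c$. Letting $c\to\infty$, and using continuity at $a$, gives (i). ◁

Even for tame systems, exact determination of $\theta$ over a window of fixed length does not guarantee an estimator.

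**Example 3.5** For $i=1,2,3$, let $b_i$ be the 3-periodic function equal to $\Lambda_{[i-1,i]}$ on $[0,3]$. Consider the tame RFC system

$$\dot x_1=d_1x_1,\quad\dot x_2=b_1d_2x_2,\quad\dot x_3=b_2x_1e^{b_2x_2},\qquad y=(x_1,\ b_3x_2,\ b_1x_3),$$

with $D=[-1,1]^2$ and $\theta=b_3x_3$.

For $t\in(3j+2,3j+3)$, the output on $[3j,t]$ reveals $x_1$, the value $x_3(3j+1)$, and the constant value of $x_2$ on $[3j+1,t]$. At all other times $\theta=0$. So $\theta$ is always determined by the last three time units of output.

Suppose that $\theta$ has an estimator of order $m$. Start from $x(0)=(1,1,0)$, $z(0)=0$, and keep $d=0$ until time $3j$. During the next time unit, $x_2$ can be moved to any $c\in[1,3/2]$ without affecting the output. Then let $x_1(t)=1+v(t-3j)$, where $v$ ranges over a fixed small sphere in an $(m+1)$-dimensional space of smooth functions supported in $(1,3/2)$.

The state $z(3j+2)$ is continuous in $v$ and independent of $c$. By the Borsuk–Ulam theorem it takes the same value at some $v$ and $-v$. At time $3j+5/2$ the two estimates then agree, while the two values of $\theta$ differ by $2|\int b_2ve^{cb_2}dt|$.

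The function $b_2$ is positive, affine and increasing on $(1,3/2)$. By uniqueness of the Laplace transform, the maximum of this difference over $c$ is positive for each $v$. By compactness it has a positive lower bound independent of $v$ and $j$. This contradicts (2.2) for large $j$. ◁

Our last result shows that smoothness cannot replace tameness in Theorem 3.4.

**Theorem 3.6** *There is $h\in C^\infty(\mathbb R\times\mathbb R^2;\mathbb R^3)$, with $h(t,0)=0$, such that the state of*

$$\dot x_1=dx_1,\quad\dot x_2=0,\quad y=h(t,x),\qquad d\in[-1,1], \tag{3.9}$$

*is instantaneously observable but has no estimator of any order.*

**Proof** *Step 1: a family of signals.* Let $\mathcal I$ be the set of dyadic subintervals of the intervals $[i,i+1]$, $i\ge0$. Let $j(I)$ be the generation of $I$. On $[i,i+1]$ we use $M=2^{i+1}$ in the definition of $\chi_{I,a}$.

Put $\mathcal C=\{*\}\cup(\mathcal I\times\mathbb N)$, and let $\Omega=\{-1,1\}^{\mathcal C}$, a Cantor space. For each $I$ fix a continuous surjection of $\{-1,1\}^{\mathbb N}$ onto the unit sphere of the corresponding $\mathbb R^M$. Let $a_I(\omega)$ be the image of $(\omega_{I,\nu})_{\nu\in\mathbb N}$.

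Choose a sequence $c(0),c(1),\dots$ in $\mathcal C$ that takes every value infinitely often, and such that each $c(j)$ is either $*$ or a pair $(I,\nu)$ with $j(I)<j$. To obtain one, take any sequence with the first property and replace the offending terms by $*$. Define $\lambda_j(\omega)=\omega_{c(j)}$ and

$$u_\omega=\sum_{I\in\mathcal I}\big(\chi_{I_L,a_I(\omega)}+\lambda_{j(I)}(\omega)\,\chi_{I_R,a_I(\omega)}\big). \tag{3.10}$$

Generation $j$ contributes a slope of at most $2^{-j}/M$ in absolute value. So $u_\omega$ is 1-Lipschitz, and it vanishes at the integers. The sums $u^J_\omega$ over the generations $j<J$ converge to $u_\omega$ uniformly in $(t,\omega)$. In particular $u_\omega(t)$ is jointly continuous.

The series (3.10) is a Faber–Schauder expansion. The coefficient of the tent on a dyadic interval $[a,b]$ is $u_\omega(\frac{a+b}2)-\frac12(u_\omega(a)+u_\omega(b))$. Thus $u_\omega|_I$ determines $a_I$ and $\lambda_{j(I)}a_I$, and hence $\lambda_{j(I)}$. Every nondegenerate interval contains members of $\mathcal I$ of all large generations. Consequently, *the restriction of $u_\omega$ to any nondegenerate interval determines $\omega$.*

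*Step 2: the output map.* Choose a continuous injection $\iota:\Omega\to\mathbb R$ with $\omega_*\iota(\omega)\in[1,2]$. Each $x^\omega(t)=(e^{u_\omega(t)},\iota(\omega))$ solves (3.9). The union of the graphs of these solutions is closed in $\mathbb R^3$, so it is the zero set of a $C^\infty$ function $H$. Put

$$h(t,x)=\big(x_1,\ H(t,x)-H(t,0),\ x_2H(t,x)\big).$$

Let two relaxed solutions have the same output on an interval. Then $x_1$, $H$ and $x_2H$ agree there. If $H\ne0$ at some time, the constants $x_2$ and $\tilde x_2$ are equal. Otherwise the solutions coincide on the interval with some $x^\omega$ and $x^{\tilde\omega}$, and Step 1 gives $\omega=\tilde\omega$. So the state is instantaneously observable.

*Step 3: reduction to finitely many generations.* Suppose that (2.1) is an estimator of order $m$. We may assume $m\ge1$. Choose an integer $t_0$ with $2^{t_0+1}\ge2m+1$, and take $z(t_0)=0$. The output of $x^\omega$ is $Y(t,u_\omega(t))$, where $Y(t,u)=(e^u,-H(t,0),0)$.

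Since $|x^\omega(t_0)|\le3$, (2.2) gives an integer $T>t_0$ such that

$$\omega_*\Psi_2(T,Y(T,0),z(T))\ge1/2\qquad\text{for all }\omega, \tag{3.11}$$

where $\Psi_2$ is the second component of $\Psi$.

By RFC these solutions stay in a compact set up to time $T$. By Gronwall's inequality, we may replace $g$ by a smooth compactly supported approximation and keep (3.11) with $1/3$ in place of $1/2$. For large $J$ we may then replace $u_\omega$ by $u_\omega^J$ and keep (3.11) with $1/4$. We show that this is impossible.

*Step 4: two signals with the same final state.* Apply Lemma 2.11 to $\dot z=g(t,z,Y(t,u))$ successively on $[t_0,t_0+1],\dots,[T-1,T]$. We obtain vectors $a_I(\lambda_0,\dots,\lambda_{j(I)-1})$ for which $z(T)$ does not depend on $\lambda\in\{-1,1\}^J$.

Fix either value of $\omega_*$, and choose the other coordinates of $\omega$ generation by generation. Once the coordinates of the generations below $j$ are fixed, so are $\lambda_0(\omega),\dots,\lambda_j(\omega)$, by the choice of $c$. For $I\subset[t_0,T]$ of generation $j<J$, choose $(\omega_{I,\nu})_\nu$ so that $a_I(\omega)$ is the vector prescribed by Lemma 2.11. Choose the coordinates of all other intervals arbitrarily.

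For both values of $\omega_*$, the resulting input $u_\omega^J$ produces the same $z(T)$. The number $\Psi_2(T,Y(T,0),z(T))$ is then at least $1/4$ and at most $-1/4$, a contradiction. ◁

## 4. Conclusions

Global estimation of an uncertain system does not require disturbance-independent output derivatives. Conditions (H1) and (H2) suffice, and without disturbances they also give an observer. For tame systems, fast estimation at every rate is equivalent to instantaneous observability. For smooth systems, that property need not give any finite-dimensional estimator.

These are existence results. We do not claim that (H1) and (H2) are necessary. The order is exponential in the depth, and may be much larger than that of [15] when both results apply. The gains are in general unbounded in time, and no robustness to measurement noise is asserted.

## Appendix

**Proof of Lemma 2.6** Put $V_{i,j}(p)=y_{i,j}(t,x)-y_{i,j}(t,\tilde x)$. Then $V_{0,j}=0$ on $K_0$. By (2.4), for $p\in K_0$, $v\in F(p)$ and $i<m_j$,

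$$\nabla V_{i,j}(p)\cdot v=a_j(t,h(t,x))\,V_{i+1,j}(p).$$

Induction and (2.3) give $V_{i,j}=0$ on $K_i$. So $\Phi(t,h,\mathcal Dy)$ has the same value at the two states of any pair in $K_r$. This proves the first assertion.

In the detectable case, the bound on $\theta-\Phi$ passes to relaxed solutions by continuity. The supremum in (H2) is therefore at most $2\sigma(l\max_{[0,l]}\beta,\,t-l)$, which tends to zero. ◁

**Proof of Lemma 2.7** One inclusion was noted after Definition 2.2. For the other, let $Q$ be a bounded box, open in $X$, that meets no arc contained in $K_0$. We show that $L_r=K_r\cap Q$ is empty for $r=2n+1$.

By Carathéodory's theorem, $F$ is definable on $Q$. Definition 2.2 is local and is expressed by first-order formulas. Hence $L_r$ and the graph of $\mathcal V_r$ over $L_r$ are definable. Since $L_0$ contains no arc, it has empty interior, and $\dim L_0\le2n$.

Suppose that $L_r$ is nonempty, of dimension $e$. Take a $C^1$ cell decomposition of $L_r$ [8]. From each $e$-dimensional cell remove the closures of the other cells, and let $S$ be the union of what remains. Then $S$ is a $C^1$ submanifold, open in $L_r$. The frontier of a cell has smaller dimension than the cell, so $\dim(L_r\setminus S)<e$. For $p\in S$ we have $\mathcal V_r(p)\subset T_pS$.

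Assume that $\dim L_{r+1}=e$. Then $L_{r+1}$ contains a nonempty open subset of $S$. Definable choice and cell decomposition give a continuous selection $v(p)\in\mathcal V_r(p)\subset F(p)\cap T_pS$ on a smaller nonempty open subset of $S$. For $e=0$ this is impossible, since $0\notin F(p)$. For $e>0$, Peano's theorem in a chart gives an integral curve of $v$. This curve is an arc in $K_0\cap Q$, a contradiction.

The dimension therefore drops at each step, and $L_{2n+1}=\emptyset$. ◁

**Proof of Lemma 2.8** For $r=0$ take $\eta_1=0$. Assume the statement for $r$, and let $C$ be a compact set disjoint from $K_{r+1}$.

There is $\tau\in(0,\delta/2]$ such that no arc with $\gamma(t)\in C$ has both $\gamma(t)$ and $\gamma(t+\tau)$ in $K_r$. Otherwise (C), applied with $\tau\to0$, would give a point of $C\cap K_{r+1}$.

The set of all pairs $(\gamma(t),\gamma(t+\tau))$ with $\gamma(t)\in C$ is compact. So there is $\kappa>0$ such that at least one point of each pair has distance at least $\kappa$ from $K_r$. The points of these pairs at distance at least $\kappa$ from $K_r$ form a compact set $C'$.

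Apply the induction hypothesis to $C'$ and $\delta/2$, obtaining $\eta_1,\dots,\eta_{2^r}$. The numbers $\eta_\nu$ and $\tau+\eta_\nu$ have the required property for $C$. ◁

**Proof of Lemma 2.9** For each $z$ choose a suitable $\xi_z$, with $\xi_z=0$ for $z\in Z_0$. By continuity and the compactness assumption, $\xi_z$ remains suitable throughout a neighbourhood $U_z$ of $z$. For $z\notin Z_0$ take $U_z$ disjoint from $Z_0$. Combine the vectors $\xi_z$ by a locally finite smooth partition of unity subordinate to this cover. Convexity preserves the strict inequality. ◁

**Proof of Lemma 2.10** We use Kirszbraun's theorem in the form given in [19]: a 1-Lipschitz map from a subset of a Hilbert space into a Hilbert space has a 1-Lipschitz extension to the whole space.

Let $(e_\alpha)$ be an orthonormal family in an auxiliary Hilbert space. By hypothesis, the map $(a_\alpha,\sqrt{c/2}\,e_\alpha)\mapsto b_\alpha$ is 1-Lipschitz. Take $\xi$ to be the value of an extension at $(\zeta,0)$. ◁

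**Proof of Lemma 2.11** We use only vectors in $S^{2m}\subset\mathbb R^{2m+1}\subset\mathbb R^M$. Let $\Sigma_0$ be a point, $V_0=\{0\}$, and $\mathcal G_0$ the trivial group. Define

$$\Sigma_{J+1}=S^{2m}\times\Sigma_J^4,\qquad V_{J+1}=\mathbb R^{2m}\times V_J^4.$$

The four factors are indexed by $(L,\pm)$ and $(R,\pm)$. The group $\mathcal G_{J+1}$ acts on both spaces. It is generated by $\mathcal G_J^4$, acting on the four factors, and by a *flip*, which negates the first component and exchanges the indices $+$ and $-$. By induction, $\mathcal G_J$ acts freely on $\Sigma_J$, $\dim\Sigma_J=\dim V_J$, and $|\mathcal G_{J+1}|=2|\mathcal G_J|^4$.

*Every continuous equivariant map $\Sigma_J\to V_J$ has a zero.* Such maps are the sections of a vector bundle over the closed manifold $\Sigma_J/\mathcal G_J$, and the rank of this bundle equals the dimension of the base. Consider the map that deletes the last coordinate on each sphere. It is equivariant and has exactly $|\mathcal G_J|$ zeros, all nondegenerate. The corresponding section has exactly one zero. Hence the top Stiefel–Whitney class is nonzero, and every continuous section vanishes somewhere.

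Now let $I$ be an interval, $b$ a continuous input on $I$, $z$ an initial state and $\sigma\in\Sigma_J$. We define $Z_J(I,b,z,\sigma)\in\mathbb R^m$ and $\Delta_J(I,b,z,\sigma)\in V_J$ recursively. Let $Z_0$ be the final state reached from $z$ with input $b$, and let $\Delta_0=0$. For $\sigma=(a;\sigma_{L,\pm},\sigma_{R,\pm})\in\Sigma_{J+1}$ put

$$P_\pm=Z_J(I_L,\ b\pm\chi_{I_L,a},\ z,\ \sigma_{L,\pm}),\qquad P=\tfrac12(P_++P_-),$$

$$Q_\pm=Z_J(I_R,\ b\pm\chi_{I_R,a},\ P,\ \sigma_{R,\pm}),\qquad Z_{J+1}=\tfrac12(Q_++Q_-).$$

The first component of $\Delta_{J+1}$ is $(P_+-P_-,\,Q_+-Q_-)$. Its other components are the values of $\Delta_J$ at the four argument lists just used.

These maps are continuous in $(b,z,\sigma)$. By induction, $Z_J$ is invariant and $\Delta_J$ is equivariant. Indeed, $\mathcal G_J^4$ leaves $P_\pm$ and $Q_\pm$ unchanged. The flip exchanges $P_+$ with $P_-$, fixes $P$, exchanges $Q_+$ with $Q_-$, and exchanges the corresponding values of $\Delta_J$.

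Take $b=0$ on the given interval, and choose $\sigma$ with $\Delta_J=0$. At every stage of the recursion we then have $P_+=P_-$ and $Q_+=Q_-$.

Given $\lambda$, use the first component of $\sigma$ as the vector of generation 0. Continue with $\sigma_{L,+}$ on the left half and with $\sigma_{R,\lambda_0}$ on the right half, and repeat with $\lambda_1,\lambda_2,\dots$. The vectors of generation $j$ depend only on $\lambda_0,\dots,\lambda_{j-1}$.

By induction on the number of remaining generations, the resulting input steers $z$ to $P_+=P$ over the left half, and steers $P$ to $Q_{\lambda_0}=Z_J$ over the right half. The final state $Z_J$ does not depend on $\lambda$. ◁
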